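# What FedRP Hides: Identifiability and Round Complexity of Client Losses Under Secret Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedRP, federated clients run ADMM and upload only a Gaussian projection of their models. The projection matrix is redrawn in every round and hidden from the server, so the distribution of one upload depends only on the norm of the model. We ask what the whole transcript reveals. For analytic losses, convex or not, two projected coordinates expose every client's loss up to one common rotation, on the subspace generated by the gradients. This holds for a server that follows the protocol, under nondegeneracy conditions and outside a discrete set of penalty values for each pair of federations. For well-conditioned losses and a small enough penalty, one run distinguishes the two federations almost surely. For generic logistic regression, the transcript law determines the training records up to rotation. The leakage can nevertheless be slow. For least-squares federations in dimension $n$ that differ in a fixed-dimensional block, and first differ in their $k$-th spectral moment, a malicious server needs $n^k$ rounds to distinguish them, and this many suffice, up to logarithmic factors. Thus no fixed polynomial number of rounds permits arbitrarily accurate reconstruction.

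## 1. Introduction

Federated learning (FL) trains a model while the data remain with the clients (McMahan et al., 2017). The messages can still disclose those data, as gradient inversion shows (Zhu et al., 2019). Many protocols therefore restrict what the server receives.

FedRP (Najafi et al., 2025) restricts it severely. Each client uploads $Aw$, where $w\in\mathbb R^n$ is its model and $A$ is a fresh $m\times n$ Gaussian matrix known only to the clients. The server averages the uploads, and each client performs a step of the alternating direction method of multipliers (ADMM) in the projected space. Since $Aw\sim\mathcal N(0,|w|^2I_m/m)$, one upload carries information only about $|w|$. Najafi et al. derive a differential privacy (DP) guarantee for one release from this fact, and argue informally that the secret matrix prevents reconstruction.

The matrix, however, is used twice: for the upload and for the next local step. Consecutive uploads are therefore correlated through the shape of the loss. The server cannot learn the coordinate system, because Gaussian matrices are rotation invariant. Is anything else hidden from it, and for how long?

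The main contributions of this paper are as follows:

1. We prove that the transcript of an honest server determines analytic client losses, on the subspace generated by their gradients, up to a common rotation. It suffices that $m\ge2$, whatever the value of $n$.
2. We prove a single-run version for well-conditioned losses and small penalties. For generic logistic regression, we characterize exactly which data sets have the same transcript law.
3. We determine the exponent of the number of rounds needed to distinguish two least-squares federations that differ in a fixed-dimensional block. The lower bound holds against every adaptive malicious server, and gives FedRP a multi-round guarantee against reconstruction.

## 2. Related Work

Secret random projections were proposed for private data mining by Liu et al. (2006). Blocki et al. (2012) proved that a Gaussian sketch of a matrix with large singular values is differentially private, and Lev et al. (2025) sharpened the analysis. These guarantees rest on the fact that a Gaussian sketch depends on its input only through a Gram matrix. Hu et al. (2026) showed that the related Wishart projection is private for suitably aligned vectors, but not for matrices. None of these results describes the transcript of an optimizer whose hidden state is updated with the secret matrix.

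In distributed optimization, Farokhi et al. (2015) studied the recovery of quadratic objectives from visible iterates. Sultangazin and Tabuada (2019) quantified what a cloud controller cannot learn after a fixed secret change of coordinates. In FedRP the secret map is not invertible, and it changes in every round.

Recovery up to a group action is the subject of orbit recovery (Kam, 1980; Bandeira et al., 2023). Balanov et al. (2026a) showed that $m$-dimensional tomographic projections retain invariant moments of order at most $m$. Assaad (2026) identified polynomials up to rotation from their values at correlated Gaussian inputs. At low signal strength, the first differing moment governs sample complexity (Bandeira et al., 2023; Balanov et al., 2026b), and Abraham et al. (2025) treat Markov-dependent samples. Our round bound follows this principle in an interactive model where the noise is generated by the unused dimensions. Moment-matched spectra are also a standard source of query lower bounds (see Dereziński et al., 2026).

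Our proofs borrow three further ideas. Powers of an isotropic linear form are classical harmonic polynomials. Comparing two systems through the reachable set of their product comes from realization theory (Sussmann, 1977), and our rank argument is in the spirit of Nagano (1966). Controlling a partition function through a zero-free disc is described by Barvinok (2016). What distinguishes our setting is that the observer never sees a model, a gradient, a function value or a projection direction. To our knowledge, neither identifiability nor round complexity was known for it.

## 3. Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A rotation is any element of $O(n)$. The symbol $\top$ denotes transposition without complex conjugation.

### 3.1 FedRP and the Server's View

A *federation* is a tuple $f=(f_1,\dots,f_K)$ of losses on $\mathbb R^n$. Let $\rho>0$ be the public ADMM penalty, and put $\tau=\rho/m$. In the algorithm of Najafi et al., multiply the matrices and messages by $\sqrt\rho$ and divide the dual variables by $\sqrt\rho$. The matrices $A_t$ then have independent $\mathcal N(0,\tau)$ entries.

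In round $t$, client $i$ uploads $z_i^t=A_tw_i^t$, receives a reply $\tilde z_i^t$, and computes

$$
\begin{aligned}
w_i^{t+1}&\in\arg\min_w\ f_i(w)+\tfrac12|y_i^t+A_tw-\tilde z_i^t|^2,\\
y_i^{t+1}&=y_i^t+A_tw_i^{t+1}-\tilde z_i^t .
\end{aligned}\tag{1}
$$

Ties are broken lexicographically, and $w_i^0=0$, $y_i^0=0$. The *transcript* is the sequence of uploads and replies.

The *honest* server replies with the average upload $A_t\bar w^t$, where $\bar w^t=K^{-1}\sum_iw_i^t$. A *malicious* server may choose each reply as any randomized function of what it has seen. Neither knows the matrices.

Suppose that the losses are strictly convex and that $f_i'(Uw)=f_i(w)+c_i$ for a rotation $U$. Replacing $A_t$ by $A_tU^\top$ shows that $f$ and $f'$ have the same transcript law against every server. We now prove a converse.

### 3.2 Equal Transcripts Imply Congruent Losses: An Identifiability Theorem

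**Definition 1** (Regular federation). A federation is *regular* if each $f_i$ is real analytic, tends to $+\infty$ at infinity, and has a unique global minimizer $\theta_i$, with positive definite Hessian there. It is *heterogeneous* if no $\theta_i$ equals $\bar\theta=K^{-1}\sum_j\theta_j$. It is *well conditioned* if $L^{-1}I\preceq\nabla^2f_i\preceq LI$ everywhere, for some $L$.

Regularity does not require convexity. If $\ell\ge0$ is analytic, such as the cross-entropy of a tanh network, then $\ell(w)+\beta|w-w_0|^2/2$ is regular for $\beta>0$ and almost every $w_0$. Uniqueness follows from the almost everywhere differentiability of a convex conjugate, and nondegeneracy from Sard's theorem.

**Definition 2** (Congruence). The *gradient subspace* $V(f)$ is the smallest linear subspace that every $\nabla f_i$ maps into itself. Federations $f,f'$ are *congruent* if some rotation $U$ satisfies

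$$\nabla f_i'(Uw)=U\nabla f_i(w)\qquad\text{for all }i\text{ and all }w\in V(f).$$

Gradient descent and FedAvg, started at zero, never leave $V(f)$. This subspace is all of $\mathbb R^n$ if, for example, $\nabla f_i(0)$ is a cyclic vector of $\nabla^2f_i(0)$ for one $i$. In that case congruence means exactly that $f_i'(Uw)=f_i(w)+c_i$ everywhere.

**Theorem 3.1** (Identifiability). *Let $2\le m\le n$. Let $f,f'$ be regular federations that are not congruent, and let $f$ be heterogeneous. Consider their transcripts under the honest server.*

*(a) Every bounded interval contains only finitely many penalties $\rho>0$ for which the two laws coincide.*

*(b) If both federations are well conditioned, the two laws are mutually singular for all sufficiently small $\rho$.*

The exceptional set and the threshold depend on the pair. For any countable family of regular heterogeneous federations, all but countably many penalties work in (a) for all pairs at once. In (b), a single infinite run decides between $f$ and $f'$ with probability one.

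The proof, in Appendix A, uses explicit polynomials in the uploads. Their expectations are, to leading order, derivatives of a deterministic version of FedRP whose projection directions are chosen among the clients' current models. A passive observer can thus evaluate experiments that it never performs.

### 3.3 Round Complexity Analysis

We now let $n$ grow. Fix $m\ge1$, $K\ge1$, $\rho>0$, a positive definite $d\times d$ matrix $B_0$, and $\Theta\in\mathbb R^{d\times K}$. Pad the columns $\theta_i$ of $\Theta$ with zeros, and define

$$
B=B_0\oplus I_{n-d},\qquad f_i(w)=\tfrac12(w-\theta_i)^\top B^{-1}(w-\theta_i),\qquad M_j=\Theta^\top B_0^j\Theta .
$$

Ridge regression with unit regularization and a shared design of rank $d$ has this form, with the labels determining $\Theta$. Define $f'$ and $M_j'$ in the same way from $B_0$ and a second matrix $\Theta'$.

**Theorem 3.2** (Round complexity). *Suppose that $k\ge1$, that $M_j=M_j'$ for $0\le j<k$, and that $M_k\ne M_k'$. There is a constant $C$, independent of $n$, such that the following hold for all large $n$.*

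*(a) For every malicious server and every $T\ge1$, the laws $P_T,P_T'$ of the first $T$ rounds satisfy*

$$\mathrm{TV}(P_T,P_T')^2\le C\,T\,\frac{(\log n)^{6k}}{n^k}.$$

*(b) A server that always broadcasts one fixed vector can decide between $f$ and $f'$ in $Cn^k$ rounds, with error probability at most $1/3$.*

See Appendix B for the proof. The theorem holds for every penalty. Each additional matching moment makes the server's task longer by a factor of about $n$.

## 4. Consequences for Standard Models

### 4.1 Logistic Regression

Let $x_{ij}$ be the $j$-th feature vector of client $i$, multiplied by its label $\pm1$. For a fixed $\beta>0$, let

$$f_i(w)=\sum_j\log\big(1+e^{-x_{ij}^\top w}\big)+\tfrac\beta2|w|^2,\qquad b_i=\sum_jx_{ij}.$$

Call a data set *generic* if its federation is heterogeneous and, for each $i$, the numbers $|x_{ij}^\top b_i|$ are distinct and nonzero, and no nonempty subset of the $x_{ij}$ sums to zero.

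**Corollary 4.1.** *Let $2\le m\le n$. For all but countably many $\rho$, the following holds. Two generic data sets with rational entries have the same honest transcript law if and only if their signed records agree up to a common rotation and a reordering within each client.*

*Proof.* Sufficiency was shown in Section 3.1. For necessity, Theorem 3.1(a) gives a congruence $U$. Since $\nabla f_i(0)=-b_i/2$, we have $b_i\in V(f)$ and $b_i'=Ub_i$. Comparing gradients at $tb_i$ gives

$$\sum_j\tanh\big(t\,x_{ij}^\top b_i/2\big)\,Ux_{ij}=\sum_j\tanh\big(t\,x_{ij}'^\top b_i'/2\big)\,x_{ij}'\qquad(t\in\mathbb R).$$

The functions $\tanh(ct)$, $c>0$, are linearly independent, as their poles nearest to zero show. Hence $x_{ij}'=\pm Ux_{ij}$ after reordering. The records with a minus sign sum to zero because $b_i'=Ub_i$, so there are none. ∎

In particular, the transcript law determines the inner product of any two signed records, even when different clients hold them.

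### 4.2 Least Squares

Measure the distance between two quadratic losses, up to rotation, by

$$\min_{U\in O(n)}\big(|U\theta-\theta'|+\|UBU^\top-B'\|\big).$$

**Corollary 4.2.** *Fix $m$, $\rho$ and $k\ge1$. Suppose that a malicious server estimates every client with $|\theta|=1$ and $\frac12I\preceq B\preceq I$ to distance less than $1/(2\pi k)$, with probability at least $2/3$. Then it uses $\Omega(n^k/(\log n)^{6k})$ rounds.*

*Proof.* Let all clients be identical, with $B_0=\mathrm{diag}(1-j/(2k))_{j=0}^k$. Let $\theta$ have entries $\big(2^{1-k}\binom kj\big)^{1/2}$ at even $j$ and zeros elsewhere. Define $\theta'$ likewise at odd $j$. The $k$-th finite difference annihilates exactly the polynomials of degree less than $k$, so Theorem 3.2(a) applies.

The unitary matrix $S=\exp(2\pi\mathrm ik(I-B))$ satisfies $S\theta=\theta$ and $S\theta'=-\theta'$. For every rotation $U$, therefore,

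$$2=|\theta'-S\theta'|\le2|U\theta-\theta'|+\|USU^\top-S\|\le2|U\theta-\theta'|+2\pi k\|UBU^\top-B\|.$$

The two losses are at distance at least $1/(\pi k)$, so the estimator forces $\mathrm{TV}(P_T,P_T')\ge1/3$. ∎

### 4.3 Implications for Privacy Preservation

These results do not contradict the single-release theorem of Najafi et al. They show that the norm of the model does not account for the multi-round leakage. Standard composition does not directly apply either, because $A_t$ is shared by all clients and enters their later states. Theorem 3.2(a) accounts for both dependencies.

## 5. Conclusion

Under the conditions of Theorem 3.1, the secret projections of FedRP conceal a common rotation and nothing else about the gradients on their subspace. Learning the rest can be expensive: in the least-squares model, the $k$-th spectral moment costs $n^{k+o(1)}$ rounds.

Several limitations remain. First, Theorem 3.1 does not cover $m=1$, and we do not know whether exceptional penalties occur. Second, it is an identifiability statement and gives no efficient attack. Third, we analyze the exact local minimization in the stated algorithm, whereas implementations take finitely many gradient steps. Finally, Theorem 3.2 protects specified pairs with a common Hessian. It is not a DP guarantee for all neighboring data sets.

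## Appendix A. Proof of Theorem 3.1 (Identifiability)

Let $F_i$ be the local inverse of $\nabla f_i$ with $F_i(0)=\theta_i$. It extends holomorphically near $0$. For a word $\mathbf i=(i_0,\dots,i_k)$ of client indices and small $s_1,\dots,s_k$, put

$$\Phi_{\mathbf i}(s)=F_{i_k}\big(s_kF_{i_{k-1}}(\cdots s_1F_{i_0}(0))\big),\qquad q_{\mathbf i}=\Phi_{\mathbf i}^\top\Phi_{\mathbf i}.$$

Lemma A.1 shows that these squared norms determine the federation. Lemmas A.2 and A.3 extract their Taylor coefficients from the transcript. Lemma A.4 provides the stability needed for a single run.

**Lemma A.1** (Norms determine the losses). *If two regular federations satisfy $q_{\mathbf i}=q_{\mathbf i}'$ near $0$ for every word, they are congruent.*

*Proof.* Let $G_i(x,x')=(F_i(x),F_i'(x'))$. Choose a complex ball about $0$ on which all $G_i$ are holomorphic with invertible derivative, and let $\mathbb B\subset\mathbb R^{2n}$ be its real part. Let $\mathcal X$ consist of all real multiples of the points

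$$G_{i_k}\big(s_kG_{i_{k-1}}(\cdots s_1G_{i_0}(0))\big)$$

for which the $s_l$ are real and every argument lies in $\mathbb B$. Then $\mathcal X$ is a cone and $G_i(\mathcal X\cap\mathbb B)\subset\mathcal X$.

For a fixed word, the admissible parameters form a connected open set: shrink $s_k$ to zero, then $s_{k-1}$, and so on. By analytic continuation, $|x|^2-|x'|^2$ vanishes on $\mathcal X$.

Let $\mathcal R=\operatorname{span}\mathcal X$, and let $\mathcal I$ be the ideal of polynomials vanishing on $\mathcal X$. We claim that every element of $\mathcal I$ vanishes on $\mathcal R$. Define

$$\mathcal C(p)=\{\nabla P(p):P\in\mathcal I\}.$$

The linear forms in $\mathcal I$ give $\mathcal C(p)\supset\mathcal R^\perp$. Since $\mathcal I$ is spanned by homogeneous polynomials, $\mathcal C(0)=\mathcal R^\perp$ and $\mathcal C(sp)=\mathcal C(p)$ for $s\neq0$.

If $P\in\mathcal I$, then $P\circ G_i$ vanishes on $\mathcal X\cap\mathbb B$, so its homogeneous Taylor components belong to $\mathcal I$. Their series converges locally uniformly on the complex ball. Hence

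$$DG_i(p)^\top\nabla P(G_i(p))\in\mathcal C(p)\qquad(p\in\mathbb B),$$

and $\dim\mathcal C(G_i(p))\le\dim\mathcal C(p)$. Every point of $\mathcal X$ is reached from $0$ by scalings and the maps $G_i$. It follows that $\mathcal C(p)=\mathcal R^\perp$ throughout $\mathcal X$.

Thus $\mathcal I$ is closed under differentiation along $\mathcal R$. For $P\in\mathcal I$, all derivatives of $P|_{\mathcal R}$ vanish at $0$, which proves the claim.

In particular, $|x|=|x'|$ on $\mathcal R$. Therefore $\mathcal R=\{(x,Ux):x\in V_1\}$ for a subspace $V_1$ and a rotation $U$.

Apply the claim to the Taylor components of $\ell\circ G_i$, where $\ell$ is any linear form vanishing on $\mathcal R$. This gives $G_i(\mathcal R\cap\mathbb B)\subset\mathcal R$. By the inverse function theorem, the image is relatively open in $\mathcal R$. The analytic map $(\nabla f_i,\nabla f_i')$ sends this image into $\mathcal R$, so it sends all of $\mathcal R$ into $\mathcal R$. Hence $V(f)\subset V_1$, and $\nabla f_i'(Uw)=U\nabla f_i(w)$ on $V_1$. ∎

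Now consider a window of honest rounds, numbered $0,\dots,H$, starting from an arbitrary real state. Put $R=1+\sum_i(|w_i^0|+|y_i^0|)$. Let $W_t$ have columns $w_i^t$, so that $Z_t=A_tW_t$ is the matrix of uploads. Let

$$u=(e_1+\mathrm ie_2)/\sqrt2\in\mathbb C^m,\qquad\text{so that}\quad u^\top u=\bar u^\top\bar u=0,\quad u^\top\bar u=1 .$$

For $1\le t<H$, choose $u_t\in\{u,\bar u\}$, $\lambda_t\in\mathbb R^K$ and integers $k_t\ge0$. Put $N=\sum_tk_t$. For two clients $i,j$, the server can compute

$$\psi=\frac{(z_i^H)^\top z_j^H}{m\tau^{N+1}}\prod_{t=1}^{H-1}(u_t^\top Z_t\lambda_t)^{k_t}.\tag{2}$$

Define a *controlled trajectory* from the same state by setting $A_0=0$ and $A_t=\sigma_tu_t(W_t\lambda_t)^\top$, for small scalars $\sigma_t$, and solving

$$w_a^{t+1}=F_a(-A_t^\top y_a^{t+1}),\qquad y_a^{t+1}=y_a^t+A_t(w_a^{t+1}-\bar w^t)\tag{3}$$

for every client $a$. Let $\Gamma$ be the derivative $\prod_t\partial_{\sigma_t}^{k_t}$ of $(w_i^H)^\top w_j^H$ along this trajectory, at $\sigma=0$.

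**Lemma A.2** (Moments evaluate controlled trajectories). *For a regular federation and a fixed initial state, $\mathbb E\psi=\Gamma+O(\sqrt\tau)$ as $\tau\to0$. For a well-conditioned regular federation, the error is at most $CR^{2N+3}\sqrt\tau$, with $C$ independent of the state and of $\tau\le1$.*

*Proof.* Comparing the minimizer in (1) with $\bar w^t$ gives

$$f_a(w_a^{t+1})+\tfrac12|y_a^{t+1}|^2\le f_a(\bar w^t)+\tfrac12|y_a^t|^2 .\tag{4}$$

All models in the window are therefore bounded by some $M\ge1$ that does not depend on the matrices. In the well-conditioned case, $M\le CR$.

Write $\mathbf A=(A_0,\dots,A_{H-1})$. The map

$$w\mapsto F_a\big(-A^\top(y+A(w-\bar w))\big)$$

is a contraction of a fixed small complex ball about $\theta_a$ whenever $|A|(1+|y|+|\bar w|)$ is small. So (3) has a holomorphic solution on a complex ball $|\mathbf A|<r$, where $r\le1$, and there $W_1,\dots,W_H$ are bounded by a constant independent of the state.

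For real $\mathbf A$ and small enough $r$, this solution is the iteration (1). Indeed, as $\mathbf A\to0$, the objective in (1) differs from $f_a$ by a constant and a term tending to zero uniformly on $|w|\le M$. Its minimizers thus tend to $\theta_a$, where (3) is the stationarity condition. In the well-conditioned case every stationary point is the minimizer, and we can take $r=c/R$.

Put $x_t=W_t\lambda_t$, $\xi_t=u_t^\top A_tx_t$ and $g=(w_i^H)^\top w_j^H$. Integrating out $A_H$ gives $\mathbb E\psi=\tau^{-N}\mathbb E[g\prod_t\xi_t^{k_t}]$.

Let $\chi$ be a fixed smooth cutoff, rescaled to equal $1$ on $|\mathbf A|\le r/4$ and $0$ on $|\mathbf A|\ge r/2$. Since $1-\chi\le(4|\mathbf A|/r)^{N+1}$, replacing $g$ by $\chi g$ changes $\mathbb E\psi$ by at most $CM^{N+2}r^{-N-1}\sqrt\tau$.

Let $D_t$ differentiate in $A_t$ along $u_tx_t^\top$. The vector $x_t$ depends only on earlier matrices, and

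$$D_t\xi_t=(u_t^\top u_t)(x_t^\top x_t)=0.$$

Gaussian integration by parts therefore gives $\mathbb E_{A_t}[\xi_t^kh]=\tau^k\mathbb E_{A_t}[D_t^kh]$ for smooth compactly supported $h$. Applying this for $t=H-1,\dots,1$ yields

$$\tau^{-N}\mathbb E\Big[\chi g\prod_t\xi_t^{k_t}\Big]=\mathbb E\,h(\mathbf A),\qquad h=D_1^{k_1}\cdots D_{H-1}^{k_{H-1}}(\chi g).$$

By Cauchy's estimates, $h$ has Lipschitz constant at most $Cr^{-N-1}$. Hence $|\mathbb Eh(\mathbf A)-h(0)|\le Cr^{-N-1}\sqrt\tau$.

Finally, the flow of $D_t$ adds $\sigma_tu_tx_t^\top$ to $A_t$. Applying these flows to $\mathbf A=0$ in the order $t=1,\dots,H-1$ produces the controlled trajectory. Thus $h(0)=\Gamma$. ∎

**Lemma A.3** (A separating statistic). *Under the hypotheses of Theorem 3.1, there is a statistic (2) whose limits $\Gamma,\Gamma'$ for the two federations are different and do not depend on the initial state.*

*Proof.* Let $\Theta$ have columns $\theta_i$. Call a round *idle* if its controlled matrix is zero, as in round $0$ or when $k_t=0$. By (3), an idle round resets $W$ to $\Theta$ and preserves the dual variables. If $\Theta^\top\Theta\ne\Theta'^\top\Theta'$, a statistic with $H=1$ therefore suffices.

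Otherwise, use heterogeneity to choose $\lambda$ such that

$$\gamma_i=(\Theta\lambda)^\top(\theta_i-\bar\theta)\ne0\quad\text{for all }i.$$

These numbers depend only on $\lambda$ and the Gram matrix, so they are the same for both federations. By Lemma A.1, there are a word $\mathbf i=(i_0,\dots,i_k)$ and a multi-index $\alpha$ with $\partial^\alpha q_{\mathbf i}(0)\ne\partial^\alpha q_{\mathbf i}'(0)$. Put $a=\sum_l\alpha_l$. After round $0$ we use two phases.

*Phase 1.* Repeat $a$ times a round with $(u_t,\lambda_t,k_t)=(\bar u,\lambda,1)$ followed by an idle round. Denote the controls by $\eta_1,\dots,\eta_a$, and put $x=\Theta\lambda$. Since $\bar u^\top\bar u=0$, the numbers $\bar u^\top y_i$ do not change. By (3), the phase ends with $W=\Theta$ and

$$
\kappa_i:=u^\top y_i=u^\top y_i^0+\sum_{l=1}^a\varphi_i(\eta_l),\qquad
\varphi_i(\eta)=\eta\,x^\top\big(F_i(-\eta(\bar u^\top y_i^0)x)-\bar\theta\big).
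$$

Note that $\varphi_i(\eta)=\gamma_i\eta+O(\eta^2)$.

*Phase 2.* For $l=1,\dots,k$, use a round with $(u_t,\lambda_t,k_t)=(u,e_{i_{l-1}},\alpha_l)$ and control $s_l$. Then take both clients in (2) to be $i_k$. Since $u^\top u=0$, the $\kappa_i$ stay fixed, and step $l$ is

$$w_i^+=F_i(-\kappa_is_lw_{i_{l-1}}).$$

The final squared norm is therefore $q_{\mathbf i}(-\kappa_{i_1}s_1,\dots,-\kappa_{i_k}s_k)$.

Its derivative $\partial_s^\alpha$ at zero is $\partial^\alpha q_{\mathbf i}(0)\prod_l(-\kappa_{i_l})^{\alpha_l}$, a homogeneous polynomial of degree $a$ in $\kappa$. Differentiating once in each $\eta_l$ removes all dependence on $y^0$ and gives

$$\Gamma=a!\;\partial^\alpha q_{\mathbf i}(0)\prod_{l=1}^k(-\gamma_{i_l})^{\alpha_l}.$$

The same formula holds for $\Gamma'$ with $q_{\mathbf i}'$, so $\Gamma\ne\Gamma'$. ∎

**Lemma A.4** (Stability). *Fix a well-conditioned regular federation and an integer $p\ge2$. Put $\mathcal L_t=\sum_i(|y_i^t|^{2p}+|w_i^t-\theta_i|^{2p})$. For all small $\tau$, the honest iteration satisfies $\sup_t\mathbb E\mathcal L_t^2<\infty$ and, almost surely,*

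$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathcal L_t\le C,$$

*where $C$ does not depend on $\tau$.*

*Proof.* Consider one client and one round, and put $v=\theta-\bar w$. Then $y+Av=y^++A(\theta-w^+)$ and $\nabla f(w^+)=-A^\top y^+$. Cocoercivity of the gradient gives

$$(y^+)^\top A(\theta-w^+)=\nabla f(w^+)^\top(w^+-\theta)\ge|A^\top y^+|^2/L.$$

Let $s_{\min}$ be the $m$-th singular value of $A$. It is almost surely positive and scales as $\sqrt\tau$. Together with strong convexity, the last inequality yields

$$|y^+|^2\le\frac{|y+Av|^2}{1+2s_{\min}^2/L},\qquad|w^+-\theta|\le L\|A\|\,|y+Av| .$$

Raise the first bound to the power $p$ and average over $\pm A$, which cancels the term linear in $Av$. This gives

$$\mathbb E|y^+|^{2p}\le(1-c\tau)|y|^{2p}+C\tau|y|^{2p-2}|v|^2+C\tau^p|v|^{2p}.$$

The second bound gives $\mathbb E|w^+-\theta|^{2p}\le C\tau^p(|y|^{2p}+|v|^{2p})$. Apply Young's inequality to the mixed term, and use $|v|^{2p}\le C(1+\sum_j|w_j-\theta_j|^{2p})$. For small $\tau$ and new constants,

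$$\mathbb E[\mathcal L_{t+1}\mid A_0,\dots,A_{t-1}]\le(1-c\tau)\mathcal L_t+C\tau .\tag{5}$$

The same inequality with $2p$ in place of $p$ bounds $\sup_t\mathbb E\mathcal L_t^2$. The strong law for martingale differences of bounded variance then applies to $\mathcal L_{t+1}$ minus its conditional mean. Summing (5) gives $c\tau\sum_{t<T}\mathcal L_t\le C\tau T+o(T)$ almost surely. ∎

*Proof of Theorem 3.1.* Let $\psi$ be the statistic of Lemma A.3.

(a) Evaluate $\psi$ on the first window. By (4), $\tau^{N+1}\psi$ is a polynomially bounded function of the matrices, and this function does not depend on $\tau$. Its Gaussian integral is holomorphic on $\operatorname{Re}\tau>0$. Hence $\mathbb E_f\psi-\mathbb E_{f'}\psi$ is analytic in $\tau>0$.

By Lemma A.2, this difference tends to $\Gamma-\Gamma'\neq0$ as $\tau\to0$. Its zeros therefore accumulate neither at $0$ nor at any positive number. The two laws can coincide only at these zeros.

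(b) Evaluate $\psi$ on consecutive disjoint windows, and apply Lemma A.4 with $2p\ge2N+3$. For fixed $\tau$, the conditional second moment of $\psi$ is $O(R^{2N+4})$, so the second moments are bounded over the windows. By the martingale strong law, the average of the statistics differs from the average of their conditional means by $o(1)$ almost surely.

Lemmas A.2 and A.4 now place every limit point of this average within $C\sqrt\tau$ of $\Gamma$ under $f$, and within $C\sqrt\tau$ of $\Gamma'$ under $f'$. These events have probability one under the respective laws, and they are disjoint for small $\tau$. ∎

## Appendix B. Proof of Theorem 3.2 (Round Complexity)

For quadratic losses, (1) reads

$$y_i^{t+1}=(I+A_tBA_t^\top)^{-1}(y_i^t+A_t\theta_i-\tilde z_i^t),\qquad w_i^{t+1}=\theta_i-BA_t^\top y_i^{t+1}.\tag{6}$$

Constants below may depend on $m,K,\rho,B_0,\Theta,\Theta'$, but not on $n$ or $T$.

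### Proof of the lower bound

*Step 1: removing the interaction.* By (6), the transcript is a function of the server's randomness and of

$$g_t=A_t\Theta,\qquad Q_t=A_tBA_t^\top,\qquad C_t=A_tBA_{t-1}^\top .$$

This function is the same under both hypotheses. It suffices to bound the total variation between the laws of these variables for $t\le T$. After rescaling them, we may assume $\tau=1$.

Split $A_t=(X_t,Y_t)$ into its first $d$ and last $\nu=n-d$ columns. The sequence $g=(g_t)$ has the same law under both hypotheses because $M_0=M_0'$. Given $g$,

$$X_t=g_tM_0^+\Theta^\top+X_t^\perp ,$$

where $M_0^+$ is the pseudoinverse. The rows of the $X_t^\perp$ are independent centered Gaussians whose covariance is the projection $\Pi=I-\Theta M_0^+\Theta^\top$.

Put $\ell=\log n$. Fix $g$ with all $|g_t|\le\ell$, and condition each $X_t^\perp$ on $|X_t^\perp|\le\ell$. The $X_t$ remain independent. The excluded events have probability at most $CTe^{-c\ell^2}$.

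*Step 2: the likelihood.* The observation at time $t$ is $Q_0$ if $t=0$, and $(Q_t,C_t)$ otherwise. Put $S_0=Q_0$, $\Sigma_0=X_0B_0X_0^\top$, and for $t\ge1$,

$$S_t=\begin{pmatrix}Q_{t-1}&C_t^\top\\C_t&Q_t\end{pmatrix},\qquad\Sigma_t=\begin{pmatrix}X_{t-1}\\X_t\end{pmatrix}B_0\begin{pmatrix}X_{t-1}\\X_t\end{pmatrix}^{\!\top}.$$

Let $\omega_p(S)\propto(\det S)^{(\nu-p-1)/2}e^{-\operatorname{tr}S/2}$ be the $p\times p$ Wishart density. If all $X_t$ were zero, rotation invariance would make the observations a Markov chain, with initial density $\omega_m(Q_0)$ and transition density $\omega_{2m}(S_t)/\omega_m(Q_{t-1})$. Denote these factors by $e^{\Lambda_t(S_t)}$.

The $X_t$ translate $S_t$ by $\Sigma_t$. Define $\mathcal Z_{-1}=1$ and

$$h_t(\zeta)=\Lambda_t(S_t-\zeta\Sigma_t)-\Lambda_t(S_t),\qquad\mathcal Z_t(\zeta)=\mathbb E_X\exp\sum_{j\le t}h_j(\zeta).$$

The conditional density of observation $t$, given $g$ and the earlier observations, is

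$$e^{\Lambda_t(S_t)}\,\mathcal Z_t(1)/\mathcal Z_{t-1}(1).\tag{7}$$

*Step 3: a zero-free disc.* Call an observation *good* if $\|Q_t-\nu I\|\le\ell\sqrt n$ and, when $t\ge1$, $\|C_t\|\le\ell\sqrt n$. Assume that all observations through time $t$ are good.

The gradient of $\log\omega_p$ is $((\nu-p-1)S^{-1}-I)/2$. It is $O(\ell/\sqrt n)$ for complex symmetric $S$ within $3\ell\sqrt n$ of $\nu I$. Also $\|\Sigma_j\|\le C\ell^2$. For a small constant $c$, each $h_j$ is therefore holomorphic and satisfies

$$|e^{h_j(\zeta)}-1|\le\tfrac16\qquad\text{on }|\zeta|\le r:=c\sqrt n/\ell^3.$$

Let $\phi_t(x)=\mathbb E_X[\exp\sum_{j\le t}h_j\mid X_t=x]/\mathcal Z_t$, with $\phi_{-1}=1$. We claim that on this disc

$$|\mathcal Z_t/\mathcal Z_{t-1}-1|\le\tfrac13,\qquad|\phi_t|\le2.\tag{8}$$

Suppose that this holds at time $t-1$. Since $\mathbb E\phi_{t-1}=1$ and $h_t$ involves only $X_{t-1}$ and $X_t$, the quantity

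$$\mathbb E\big[\phi_{t-1}(X_{t-1})e^{h_t}\mid X_t=x\big]$$

lies within $1/3$ of $1$. Its mean over $x$ is $\mathcal Z_t/\mathcal Z_{t-1}$, and dividing it by this mean gives $\phi_t(x)$. This proves (8) by induction.

*Step 4: matching coefficients.* The coefficient of $\zeta^j$ in $\mathcal Z_t$ is the expectation of a polynomial of degree $j$ in the entries of the matrices $X_aB_0X_b^\top$. This polynomial depends only on the observations.

Expand it into terms that are homogeneous in each $X_a^\perp$. Without the norm conditioning, Wick's formula expresses their means through the quantities

$$g_aM_0^+\Theta^\top B_0(\Pi B_0)^{l-1}\Theta M_0^+g_b^\top,\qquad\operatorname{tr}\big((\Pi B_0)^l\big),\qquad1\le l\le j.$$

Expanding $\Pi$ shows that these depend on $\Theta$ only through $M_0,\dots,M_j$. The norm conditioning multiplies each mean by a factor depending only on its degrees, on $\ell$ and on $m\operatorname{rank}\Pi$, because the radius and direction of a standard Gaussian are independent.

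Thus $\mathcal Z_t$ and $\mathcal Z_t'$ have the same Taylor coefficients below order $k$, and so do the ratios in (8). The Schwarz lemma gives

$$\left|\frac{\mathcal Z_t(1)}{\mathcal Z_{t-1}(1)}-\frac{\mathcal Z_t'(1)}{\mathcal Z_{t-1}'(1)}\right|\le r^{-k}.$$

By (7) and (8), the two conditional densities have ratio $1+O(r^{-k})$ on good observations.

*Step 5: summing over rounds.* Given any good history, the next observation is bad with probability at most $Ce^{-c\ell^2}$ under either hypothesis. To see this, condition also on all $X_j$ and on $Y_0,\dots,Y_{t-1}$. Then $Y_tY_t^\top$ is Wishart, and $Y_tY_{t-1}^\top$ has Gaussian entries of variance at most $\|Q_{t-1}\|\le2n$. The translation by $\Sigma_t$ is only $O(\ell^2)$.

Replace the first bad observation, and all later ones, by a fixed symbol. For every history, the two conditional laws of the next observation now have Hellinger affinity at least $1-Cr^{-2k}$, since $e^{-c\ell^2}\le r^{-2k}$ for large $n$. The stopped sequences consequently have affinity at least $(1-Cr^{-2k})^{T+1}$, and total variation at most $C\sqrt T\,r^{-k}$.

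Undoing the stopping and the conditioning, and averaging over $g$, adds at most $CTr^{-2k}$. Since total variation is at most $1$, we obtain $\mathrm{TV}^2\le CTr^{-2k}$, which is (a). ∎

### Proof of the upper bound

Choose $\lambda$ with $\sum_i\lambda_i=1$ and $\lambda^\top(M_k-M_k')\lambda\ne0$. Under a common reply, (6) shows that the $\lambda$-combination of the clients evolves as one client with minimizer $\theta=\Theta\lambda$. The server can compute its uploads $z^t$. Put $\mu_j=\lambda^\top M_j\lambda$.

Let the server always reply $-\sqrt n\,e_1$. With $\hat A_t=A_t/\sqrt n$, $\hat y^t=\sqrt n\,y^t$ and $\eta=1/n$, equation (6) becomes

$$\hat y^{t+1}=(\eta I+\hat A_tB\hat A_t^\top)^{-1}(\eta\hat y^t+\hat A_t\theta+e_1),\qquad w^{t+1}=\theta-B\hat A_t^\top\hat y^{t+1}.$$

Multiply the first right-hand side by a fixed smooth cutoff in $\hat A_t\hat A_t^\top$, equal to $1$ within $\tau/4$ of $\tau I$ and to $0$ beyond $\tau/2$. This changes a given round with probability at most $Ce^{-cn}$, so it suffices to analyze the modified process. For large $n$, its states are bounded by a constant. Their derivatives of any fixed order in the $\hat A_t$ and in $\eta$, over a fixed number of rounds, are also bounded independently of $n$.

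On a window of rounds $0,\dots,k+1$, compute

$$\psi=\frac{|z^{k+1}|^2}{m\tau}\prod_{t=1}^ke_1^\top z^t .$$

Let $D_t$ differentiate in $\hat A_t$ along $e_1(w^t)^\top$. Conditionally on the initial state, integration by parts from the last round to the first gives

$$\mathbb E\psi=\tau^kn^{-k/2}\,\mathbb E\big[D_1\cdots D_k|w^{k+1}|^2\big].$$

Setting $\eta=0$ changes the last expectation by $O(1/n)$, uniformly in the initial state. At $\eta=0$, the model $w^{t+1}$ depends only on $\hat A_t$. Let $J_tx$ be its derivative along $e_1x^\top$. The chain rule gives

$$D_1\cdots D_k|w^{k+1}|^2=2(w^{k+1})^\top J_k\cdots J_1w^1 .$$

Put $b_t=\hat A_t^\top e_1/\tau$. In probability, $\hat A_tB\hat A_t^\top\to\tau I$, and $\hat A_tx\to0$ for every bounded $x$ independent of $\hat A_t$. It follows that $Bb_t=b_t+o(1)$ and $|b_t|^2\to1/\tau$. The $b_t$ are also asymptotically orthogonal to each other and to the first $d$ coordinates. For $x$ as above, differentiating the update gives

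$$w^{t+1}=\theta-b_t+o(1),\qquad J_tx=-Bx/\tau-(\theta^\top x)\,b_t+o(1).$$

By induction,

$$J_k\cdots J_1w^1=(-B/\tau)^k\theta-(-\tau)^{1-k}\mu_{k-1}b_k+v+o(1),$$

where $v$ is a bounded combination of $b_0,\dots,b_{k-1}$. The inner product of this vector with $\theta-b_k$ tends to $(-\tau)^{-k}(\mu_k-\mu_{k-1})$. Bounded convergence yields, uniformly in the initial state,

$$\mathbb E\psi=2(-1)^kn^{-k/2}\big(\mu_k-\mu_{k-1}+o(1)\big).$$

Since $\mu_{k-1}=\mu_{k-1}'$ and $\mu_k\neq\mu_k'$, the conditional means under the two hypotheses are separated by $cn^{-k/2}$. Each upload is conditionally Gaussian with bounded variance, so $\mathbb E\psi^2\le C$.

Average $\psi$ over $C'n^k$ disjoint windows. The centered terms are martingale differences, so Chebyshev's inequality gives error probability at most $1/3$ when $C'$ and $n$ are large. This proves (b). ∎
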